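# Two Particle Swarm Schemes Whose Own Directions Yield Stationary Limit Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle swarm optimization (PSO) is usually made globally convergent by adding a linesearch, a poll along well-conditioned directions, or noise of controlled size. We prove that two schemes with zero inertia and constant laws of signed coefficients need none of these devices. The objective is locally Lipschitz, the feasible set is the closure of its interior, and the initial level set is compact.

The first scheme keeps the usual personal bests and uses sufficiently wide Laplace or Cauchy coefficients. With any number $P\ge2$ of particles, it almost surely has a stationary limit point on smooth unconstrained problems. On nonsmooth or constrained problems, it converges to a nonstationary point with probability zero.

The second scheme is fully informed, Gaussian and affine invariant, and compares trial points with the worst particle. If its expansion factor satisfies $\sigma^2\ge512n$ and the swarm is large enough, it almost surely has a Clarke stationary limit point, with no hypothesis on the geometry of the swarm. For large swarms, $\sigma=1$ is the exact threshold above which convergence to a nonstationary point has probability zero.

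Key Words: Particle Swarm Optimization, Derivative-free methods, Globally Convergent methods, Nonsmooth Optimization, Affine invariance.

AMS Subject Classification: 90C56, 90C59, 49J52.

## 1 Introduction

In simulation-based design the derivatives of the objective function are seldom available. The function may also have kinks, and the constraints may be known only through a feasibility test. PSO [18] is popular in this setting because it only compares function values, and takes both its directions and its steplengths from the swarm. We consider the problem

$$\min_{x\in X} f(x),\qquad X\subseteq\mathbb R^n,\quad n\ge2, \tag{1}$$

where $f$ is locally Lipschitz and possibly nonconvex.

Campana, Fasano and Peri [7] asked how little PSO must be changed in order to have stationary limit points. For $X=\mathbb R^n$ and $f\in C^1$, they obtained this property by coupling the swarm with the linesearch method of [20]. In their Algorithms DF-2a and DF-2b the swarm contributes one search direction. The other $n$ directions come from outside, and must be uniformly linearly independent. They left nonsmooth objectives and linear constraints for future work.

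Here we show that the external directions, the linesearch and the steplength parameter can all be removed.

- **Algorithm SW-1** changes only the coefficients of PSO, and needs no additional function evaluations. If the coefficients are wide enough and have a log-Lipschitz density, then $\liminf_k\min_j\|\nabla f(p_j^k)\|=0$ almost surely in the setting of [7], where $p_j^k$ are the personal bests. For the general problem (1), the probability that the swarm converges to a nonstationary point is zero (Proposition 6.2).
- **Algorithm SW-2** is affine invariant and uses a different memory rule. With expansion factor $\sigma=\sqrt{512n}$ and of the order of $n^3\log n$ particles, it almost surely has a Clarke stationary limit point for (1). Any $\sigma>1$, with a large enough swarm, excludes convergence to a nonstationary point, and no $\sigma\le1$ does (Propositions 7.5 and 7.6).

The positive results require Assumption 4.1, which includes compactness of the initial level set. They are asymptotic and concern subsequences, and we give no bound on the number of function evaluations. They do not cover PSO with its customary positive, uniformly distributed coefficients.

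Subscripts denote particles and superscripts denote iterations. We write $[x]_i$ for the $i$-th entry of $x$, $\otimes$ for the entrywise product, and $B(x,\epsilon)$ for a closed Euclidean ball. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the history up to iteration $k$.

Sections 2-3 introduce the iteration and discuss earlier work. Sections 4-5 contain the preliminaries and the algorithms, and Sections 6-7 the convergence analysis.

## 2 A scheme for PSO without inertia

With $P$ particles, the fully informed PSO iteration [22, 7] reads

$$v_j^{k+1}=w^kv_j^k+\sum_{h=1}^P\gamma_{h,j}^k\otimes(p_h^k-x_j^k),\qquad x_j^{k+1}=x_j^k+v_j^{k+1}, \tag{2}$$

where $p_h^k$ is the point remembered by particle $h$. Assumption 7.1 of [7] has three effects on (2). The inertia $w^k$ tends to zero, the sum of the coefficients tends to one, and all the weight moves to the best particle $g$. The third effect makes the swarm cluster, so that stationarity has to come from the linesearch.

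We impose the first two properties exactly, which gives

$$x_j^{k+1}=\sum_{h=1}^P\gamma_{h,j}^k\otimes p_h^k, \tag{3}$$

and we replace the third by random coefficients of *constant* spread. We study two instances of (3).

The first uses the coefficients $\frac12\pm\xi r$, where $r$ is a random vector and $\xi>0$:

$$x_j^{k+1}=\tfrac12(p_j^k+p_g^k)+\xi\,r\otimes(p_j^k-p_g^k). \tag{4}$$

For Gaussian $r$ and $\xi=1$ this is Kennedy's bare bones swarm [17]. Heavier tails were proposed in [24], and the effect of the scale factor on collapse was studied in [4].

The second uses the scalars $\gamma_{h,j}=\frac1P+\frac{\sigma}{\sqrt P}(r_h-\bar r)$, where $r_1,\dots,r_P$ are independent standard normal variables with average $\bar r$:

$$x_j^{k+1}=c^k+\frac{\sigma}{\sqrt P}\sum_{h=1}^Pr_h(p_h^k-c^k),\qquad c^k=\frac1P\sum_{h=1}^Pp_h^k. \tag{5}$$

This is the sampling law of the Gaussian estimation of distribution algorithm [19], with variance enlarged as in [13]. Similar combinations of particles are used for sampling in [12]. Iteration (5) commutes with every invertible affine change of variables.

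## 3 Issues on the directions generated by a swarm

The only directions available to (3) are differences of particles. Two issues follow.

1. The differences may tend to zero before a stationary point is approached.
2. They may become nearly linearly dependent, and so miss every direction of descent. This is particularly serious for nonsmooth or constrained problems, where the cone of feasible descent directions can be arbitrarily narrow.

The second issue causes the failure of the Nelder-Mead method in [21]. For PSO it is examined in [23], under modelling assumptions supported by experiments.

The known remedies act from outside the swarm. Besides the linesearch of [7], they include a poll step [28] and a separately controlled sampling radius [27]. Schmitt and Wanka [25] prove by a potential argument that unmodified PSO finds local optima in dimension one. In higher dimension they modify the iteration to keep the potential from vanishing. The results of [16, 5] concern regularized models, in which a weighted mean replaces the best point.

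The situation is similar for related methods. Clarke stationarity is obtained in [3, 10] from dense sets of directions together with a mesh or a sufficient decrease. Sufficient decrease is also imposed on evolution strategies in [9], while the analysis of covariance adaptation in [1] assumes a bounded condition number. The recent stationarity theorem [29] treats an isotropic strategy with a steplength rule, on smooth functions.

We know of no published stationarity result for nonconvex Lipschitz problems in which both the size and the shape of the search distribution are left entirely to the population.

## 4 Preliminary results

Let $\mathcal L(t)=\{x\in X:f(x)\le t\}$, $F^0=\max_jf(p_j^0)$, $\mathcal L_0=\mathcal L(F^0)$ and $f^*=\inf_Xf$.

**Assumption 4.1** *The function $f$ is locally Lipschitz on $\mathbb R^n$, and $X$ is the closure of its interior. The points $p_j^0$ belong to $X$, the set $\mathcal L_0$ is compact, and $F^0>f^*$.*

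The last condition only excludes an initial swarm made of global minimizers. By Assumption 4.1, the set

$$U_\delta=\{x\in\mathcal L_0:f(x)<f^*+\delta\}$$

has positive volume for every $\delta>0$.

We use the notion of stationarity of [8, 3]. A vector $d$ is *hypertangent* to $X$ at $\bar x\in X$ if $y+tu\in X$ for all $y\in X$ near $\bar x$, all $u$ near $d$ and all small $t>0$. The point $\bar x$ is *stationary* if

$$f^\circ(\bar x;d):=\limsup_{y\to\bar x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\ \ge\ 0\qquad\text{for every hypertangent }d.$$

For $X=\mathbb R^n$ this means $0\in\partial f(\bar x)$, where $\partial f$ is the Clarke subdifferential. For convex $X$, and so for bounds and linear inequalities, it means $0\in\partial f(\bar x)+N_X(\bar x)$, where $N_X$ is the normal cone. As in [3], the condition is void at a point with no hypertangent vector.

Global minimizers are stationary. Nonstationarity is an open condition in $X$, because $f^\circ$ is upper semicontinuous and hypertangency persists at nearby points. Hence the set $\mathcal S$ of stationary points in $\mathcal L_0$ is nonempty and compact.

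If $\bar x$ is not stationary, the definitions and the Lipschitz property give a unit vector $d$ and $\epsilon\in(0,1)$ such that

$$y+tu\in X,\quad f(y+tu)\le f(y)\qquad\text{for all } y\in X\cap B(\bar x,\epsilon),\ u\in B(d,\epsilon),\ t\in[0,\epsilon]. \tag{6}$$

The vector $d$ varies from place to place. The next lemma, an instance of the shifted grid technique [15], lets us use different vectors without overlaps.

**Lemma 4.1** *Let $\rho>0$ and $\rho'=\rho/(20n^{3/2})$, and let $\nu$ be a finite measure on a compact set $Q$. There are finitely many Borel sets $Q_l\subseteq Q$ of diameter at most $\rho$ such that $\nu(\bigcup_lQ_l)\ge\frac9{10}\nu(Q)$, and points of different sets are more than $2\rho'$ apart.*

**Proof.** Shift a cubic grid of side $\rho/\sqrt n$ uniformly at random, and delete the points within distance $\rho'$ of a grid hyperplane. Each point is deleted with probability at most $2n^{3/2}\rho'/\rho=1/10$. So some shift deletes at most one tenth of the measure. Group the remaining points of $Q$ by cubes. □

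We also use Lévy's conditional Borel-Cantelli lemma. If the event $E_k$ is determined at iteration $k+1$, then almost surely on $\{\sum_k\mathbb P_k(E_k)=\infty\}$ infinitely many $E_k$ occur.

## 5 New algorithms

Algorithm SW-1 in Table 1 contains (4). To recover (4), let all particles but the best be active, with partner $g$ and centre $\frac12(p_j^k+p_g^k)$. Other neighbourhood topologies are covered as well.

> **Data.** Choose $P\ge2$, $\xi>0$ and a density $q$ on $\mathbb R$. Choose $p_1^0,\dots,p_P^0\in X$ with $[p_j^0]_i\ne[p_l^0]_i$ for all $i$ and all $j\ne l$. Set $k=0$.
>
> **Step 1.** Using only the past, choose a nonempty set of active particles. For each active $j$ choose a partner $h(j)\ne j$ and a centre $c_j^k$ in the convex hull of $\mathcal L_0$.
>
> **Step 2.** For each active $j$ set $x_j^{k+1}=c_j^k+\xi\,r_j^k\otimes(p_j^k-p_{h(j)}^k)$. All entries of the vectors $r_j^k$ are drawn independently from $q$.
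>
> **Step 3.** Set $p_j^{k+1}=x_j^{k+1}$ if $j$ is active, $x_j^{k+1}\in X$ and $f(x_j^{k+1})<f(p_j^k)$. Otherwise set $p_j^{k+1}=p_j^k$. Increase $k$ and go to **Step 1**.

Table 1. Algorithm SW-1.

Algorithm SW-2 in Table 2 uses (5). Each particle is compared with the worst member of the swarm rather than with its own record, as in nested sampling [26].

> **Data.** Choose $\sigma>0$ and points $p_1^0,\dots,p_P^0\in X$ not contained in a hyperplane. Set $k=0$.
>
> **Step 1.** Set $F^k=\max_hf(p_h^k)$.
>
> **Step 2.** For each $j$, draw independent points from (5) until one lies in $\mathcal L(F^k)$, and call it $p_j^{k+1}$.
>
> **Step 3.** Increase $k$ and go to **Step 1**.

Table 2. Algorithm SW-2.

Both algorithms use only comparisons and feasibility tests.

## 6 How the personal bests can replace the linesearch

**Assumption 6.1** *The density $q$ is positive and satisfies $|\log q(s)-\log q(t)|\le|s-t|$. Moreover $\xi>e$ and $\xi\ge39\,nP\log\xi$.*

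The standard Laplace, Cauchy and logistic densities qualify. The Gaussian density does not.

Away from stationary points, an acceptable point remains acceptable when it is moved along a descent direction. Selection therefore cannot concentrate the accepted points in a thin slab, and we show that this keeps the personal bests apart.

Let $\omega\in(0,\infty)^n$. We call a compact set $Q\subseteq\mathcal L_0$ *$\omega$-admissible* if for every $\bar x\in Q$ there are $\epsilon>0$ and a vector $d$, with $|[d]_i|=\omega_i$ for all $i$, such that

$$y+td\in X,\quad f(y+td)\le f(y)\qquad\text{for all }y\in X\cap B(\bar x,\epsilon),\ t\in[0,\epsilon]. \tag{7}$$

**Lemma 6.1** *For every $\omega$-admissible set $Q$ there is $\lambda_0>0$ with the following property. Let $\lambda\ge\lambda_0$, and let $\varphi$ be a probability density such that $\varphi(y+td)\ge e^{-\lambda t}\varphi(y)$ for all $y$, all $t\ge0$ and all $d$ with $|[d]_i|=\omega_i$, $i=1,\dots,n$. Let $K=\{y\in X:f(y)<F\}$ for some $F$. Then, for every index $i$, $b\in\mathbb R$ and $\theta\in(0,1)$,*

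$$\int_{K\cap Q}\left(\frac{\omega_i}{|[y]_i-b|}\right)^{\theta}\varphi(y)\,dy\ \le\ \frac{(7\lambda)^\theta}{1-\theta}\int_K\varphi(y)\,dy. \tag{8}$$

**Proof.** By compactness there is $\rho>0$ such that, on each subset of $Q$ of diameter at most $\rho$, a single vector $d$ satisfies the conclusion of (7) for all $t\in[0,\rho]$. Take $\rho'$ from Lemma 4.1 and set $\lambda_0=\max\{1/\rho,\|\omega\|/\rho'\}$. We write $\varphi(A)$ for $\int_A\varphi$.

For $s>0$ let $Y_s=\{y\in K\cap Q:|[y]_i-b|<s\omega_i\}$. Apply Lemma 4.1 to the restriction of $\varphi$ to $Y_s$, and let $d_l$ be the vector associated with $Q_l$. Consider the sets

$$(Y_s\cap Q_l)+2sm\,d_l,\qquad m=0,1,\dots,\lfloor1/(2s\lambda)\rfloor .$$

Since $2sm\le1/\lambda\le\rho$, they lie in $K$, and each has mass at least $e^{-1}\varphi(Y_s\cap Q_l)$. For the same $l$ they are disjoint, because their $i$-th entries lie in disjoint intervals. For different $l$ they are disjoint, because the translations have length at most $\rho'$. There are at least $1/(2s\lambda)$ values of $m$. Hence

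$$\frac1{2s\lambda}\cdot\frac{9}{10e}\,\varphi(Y_s)\le\varphi(K),\qquad\text{so that}\qquad\varphi(Y_s)\le\min\{1,7\lambda s\}\,\varphi(K).$$

The left side of (8) is therefore at most $\varphi(K)\int_0^1(7\lambda/u)^\theta du$, which is the right side. □

**Proposition 6.2** *Consider Algorithm SW-1 under Assumptions 4.1 and 6.1.*

*(a) If $X=\mathbb R^n$ and $f\in C^1$, then almost surely*

$$\liminf_{k\to\infty}\ \min_j\|\nabla f(p_j^k)\|=0 .$$

*(b) In general, the probability that all the sequences $\{p_j^k\}$ converge to a common nonstationary point is zero.*

**Proof.** Almost surely, no two personal bests ever agree in any coordinate. Let

$$s^k=\max_{j\text{ active}}\ \min_i\big|[p_j^k-p_{h(j)}^k]_i\big| .$$

If $s^k\ge s>0$, the density of one trial point is bounded below on $\mathcal L_0$ by a positive constant independent of $k$. By Lévy's lemma, almost surely on $\{\limsup s^k>0\}$ every set $U_\delta$ is visited. Then $\min_jf(p_j^k)\to f^*$, some limit point is a global minimizer, and both conclusions hold. It remains to treat the event $\{s^k\to0\}$.

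*Claim. If $Q$ is $\omega$-admissible, then almost surely on $\{s^k\to0\}$ some personal best lies outside $Q$ for infinitely many $k$.*

Set $\theta=1-1/\log\xi\in(0,1)$ and define

$$T_{jl}^k=\sum_{i=1}^n\left(\frac{\omega_i}{|[p_j^k-p_l^k]_i|}\right)^\theta,\qquad W^k=\sum_{j<l}T_{jl}^k .$$

For active $j$, the density of $x_j^{k+1}$ satisfies the inequality required in Lemma 6.1 with

$$\lambda_j^k=\frac1\xi\sum_{i=1}^n\frac{\omega_i}{|[p_j^k-p_{h(j)}^k]_i|},\qquad\text{and}\qquad(\xi\lambda_j^k)^\theta\le T_{j,h(j)}^k. \tag{9}$$

Suppose that all the $p_j^k$ lie in $Q$, and that $\lambda_j^k\ge\lambda_0$ for every active $j$. Let $E_j$ be the event that particle $j$ updates its personal best, and let $\alpha_j=\mathbb P_k(E_j)$. For $l\ne j$ the points $x_j^{k+1}$ and $p_l^{k+1}$ are conditionally independent. So (8) and (9) give, for active $j$,

$$\mathbb E_k\big[T_{jl}^{k+1};\,E_j,\ p_j^{k+1}\in Q\big]\le\frac{n(7/\xi)^\theta}{1-\theta}\,\alpha_jT_{j,h(j)}^k\le\frac{\alpha_j}{2P}\,T_{j,h(j)}^k .$$

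The last step uses $(7/\xi)^\theta/(1-\theta)\le7e\log\xi/\xi$ and Assumption 6.1.

The term $T_{jl}$ is unchanged outside $E_j\cup E_l$, and $\mathbb P_k(E_j\cup E_l)\ge(\alpha_j+\alpha_l)/2$. Summing over pairs,

$$\mathbb E_k\big[W^{k+1};\,\text{all }p_j^{k+1}\in Q\big]\le W^k-\sum_{j<l}\frac{\alpha_j+\alpha_l}2\,T_{jl}^k+\frac12\sum_{j\text{ active}}\alpha_jT_{j,h(j)}^k\le W^k. \tag{10}$$

Fix $k_0$. Let $\tau$ be the first $k\ge k_0$ at which some $p_j^k\notin Q$, or some active $j$ has $\lambda_j^k<\lambda_0$. By (10), conditionally on the history up to $k_0$, the sequence $W^k\mathbf 1_{\{\tau>k\}}$ is a nonnegative supermartingale. It is therefore almost surely bounded.

On $\{s^k\to0\}$, however, (9) shows that $\min_{j\text{ active}}\lambda_j^k\to\infty$ and $W^k\to\infty$. So on this event $\tau$ is almost surely finite for every $k_0$. For large $k_0$ this can only be due to a personal best outside $Q$, which proves the claim.

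For (a), the set $Q=\{x\in\mathcal L_0:\|\nabla f(x)\|\ge\delta\}$ is admissible with $\omega=(1,\dots,1)$. Indeed, at each $\bar x\in Q$ a suitable vector of signs $d$ gives $\nabla f(\bar x)^Td=-\|\nabla f(\bar x)\|_1<0$. Apply the claim for all rational $\delta>0$.

For (b), let $\bar x\in\mathcal L_0$ be nonstationary, with $d$ and $\epsilon$ as in (6). Choose a rational vector in $B(d,\epsilon)$ with nonzero entries, and let $\omega$ consist of their absolute values. Choose a ball $B\subseteq B(\bar x,\epsilon/2)$ with rational centre and radius which contains $\bar x$ in its interior. Then $Q=B\cap\mathcal L_0$ is $\omega$-admissible, and a swarm converging to $\bar x$ eventually stays in $Q$. There are only countably many such pairs $(Q,\omega)$, so the claim gives (b). □

**Remark 6.1** *The centres play no role in (10). In particular, two particles of Algorithm SW-1 may be centred at the best point of any other heuristic running alongside them, provided that point lies in $\mathcal L_0$. Proposition 6.2 then applies to these two particles, at a cost of two evaluations per iteration.*

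## 7 How to dispense with uniform linear independence

We turn to Algorithm SW-2. Its trial points have the law $N(c^k,C^k)$, where

$$C^k=\frac{\sigma^2}P\sum_{h=1}^P(p_h^k-c^k)(p_h^k-c^k)^T .$$

Nothing in the algorithm bounds the condition number of $C^k$. Let $\ell^k$ be the probability that a trial point lies in $\mathcal L(F^k)$, and let $\pi^k$ be the trial law conditioned on this event. The new particles are independent with law $\pi^k$. Since $P\ge n+1$, the matrices $C^k$ are almost surely nonsingular.

At iteration $k$ we use the *normalized coordinates* $z=(C^k)^{-1/2}(x-c^k)$, in which the trial law is $N(0,I)$. If $z_1,\dots,z_P$ are the new particles, the next trial law is $N(\mu,S)$, with

$$\mu=\frac1P\sum_jz_j,\qquad S=\frac{\sigma^2}P\sum_j(z_j-\mu)(z_j-\mu)^T .$$

We measure the change of the trial law by twice the Kullback-Leibler divergence,

$$H^k=\|\mu\|^2+\operatorname{tr}S-n-\log\det S .$$

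Each eigenvalue $s$ of $S$ contributes $s-1-\log s\ge0$ to $H^k$.

**Assumption 7.1** *We have $\sigma>1$ and $P\ge n+1$. With*

$$\beta=1-\sigma^{-2},\qquad M=\sqrt{2\log(16/\beta)},\qquad\eta=\Big(\frac{\beta}{16M}\Big)^2,$$

*the swarm size satisfies $P\ge200\,\sigma^2n^2\eta^{-1}\log P$.*

For fixed $\sigma>1$ this allows $P$ of order $n^2\log n$. For $\sigma^2=512n$ it allows $P$ of order $n^3\log n$. Note that $M>2$ and $\eta<1/256$. Also $P\ge16/\beta$, so that $\log P\ge M^2/2$, and hence

$$\sqrt P\ge160\,nM^2/\beta. \tag{11}$$

We first show that the trial law must change little at many iterations. We then show that this is impossible for a collapsing swarm away from stationary points. The first part rests on the potential

$$J^k=\log\ell^k+\beta\log V^k,\qquad V^k=\sqrt{\det(2\pi C^k)} .$$

The trial density is at most $1/V^k$, and $\ell^k\le1$. Therefore

$$J^k\le\beta\log(\ell^kV^k)\le\beta\log\operatorname{vol}(\mathcal L_0). \tag{12}$$

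Likelihood ratios give monotone improvement for related methods with infinite populations; see [2] and the references there. For a finite swarm on an arbitrary level set, we combine that idea with the method of types [14].

**Lemma 7.1** *Under Assumptions 4.1 and 7.1, almost surely $\ell^k>0$ for all $k$, and*

$$\mathbb E_k\exp\left\{\frac P2\Big(\frac{H^k}{4\sigma^2}-J^{k+1}+J^k\Big)\right\}\le P^{6n^2}. \tag{13}$$

**Proof.** We have $\ell^0>0$ by Assumption 4.1. Suppose $\ell^k>0$. For a configuration $Z=(z_1,\dots,z_P)$, let $\mu,S,H$ be the quantities above, and let $F(Z)$ be its largest function value. Let $\phi$ and $\phi_{\mu,S}$ be the densities of $N(0,I)$ and $N(\mu,S)$. For a second configuration $Z'$, with statistics $\mu',S'$, define

$$\begin{aligned}\Lambda(Z,Z')&=\frac2P\sum_j\log\frac{\phi_{\mu,S}(z_j')}{\phi(z_j')}\\&=-\log\det S+\sigma^{-2}\operatorname{tr}\big((I-S^{-1})S'\big)-(\mu'-\mu)^TS^{-1}(\mu'-\mu)+\|\mu'\|^2 .\end{aligned}$$

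In particular,

$$\Lambda(Z,Z)\ge\sigma^{-2}H-\beta\log\det S. \tag{14}$$

Call $m=\lfloor H\rfloor+1$ the *level* of $Z$. At level $m$ we have $\|\mu\|\le\sqrt m$, and the eigenvalues of $S$ lie in $[e^{-m-1},2m+2]$. Divide the configurations of level $m$ into classes, by rounding the entries of $\mu$ and $S$ down to multiples of

$$\epsilon_m=e^{-m-1}/(2n^2P).$$

There are $D=n(n+3)/2\le2n^2$ entries, each of modulus at most $2m+2$. So the number of classes of level $m$ is at most

$$\big((4m+5)/\epsilon_m\big)^D\le(2n^2Pe^{5m})^D .$$

If $Z'$ is in the class of $Z$, then

$$\Lambda(Z,Z')-\Lambda(Z,Z)\ge-n^2e^{m+1}\epsilon_m-ne^{m+1}\epsilon_m^2-2\sqrt{mn}\,\epsilon_m\ge-\frac2P. \tag{15}$$

Now let $Z$ be the new swarm. Let $u(Z)$ be the probability that an independent copy $Z'$ lies in the class of $Z$ and satisfies $F(Z')\le F(Z)$. The number $(\ell^{k+1})^P$ is the integral of $\prod_j\phi_{\mu,S}(z_j')$ over all feasible $Z'$ with $F(Z')\le F(Z)$. Restricting this integral to the class of $Z$ and using (15),

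$$(\ell^{k+1})^P\ge(\ell^k)^P\,u(Z)\exp\Big\{\frac P2\Lambda(Z,Z)-1\Big\}.$$

Since $V^{k+1}=V^k\sqrt{\det S}$, relation (14) gives

$$P(J^{k+1}-J^k)\ge\frac{PH^k}{2\sigma^2}-1+\log u(Z). \tag{16}$$

Within a class $\Gamma$, the variable $u(Z)$ is the sub-probability distribution function of $F$, evaluated at $F(Z)$. Hence $\mathbb P_k(Z\in\Gamma,\ u(Z)\le t)\le t$ for all $t\ge0$. It follows that $u(Z)>0$ and $\ell^{k+1}>0$ almost surely, and that

$$\mathbb E_k\big[u(Z)^{-1/2};\,Z\in\Gamma\big]\le\int_0^1t^{-1/2}dt=2 .$$

By (16), the left side of (13) is at most

$$e^{1/2}\,\mathbb E_k\big[u(Z)^{-1/2}e^{-PH^k/(8\sigma^2)}\big]\le2e^{1/2}\sum_{m\ge1}(2n^2Pe^{5m})^De^{-P(m-1)/(8\sigma^2)} .$$

Assumption 7.1 gives $P\ge100\sigma^2n^2$. Thus $P/(8\sigma^2)\ge5D+1$ and $2e^5n^2\le3P$. The last expression is then at most $6(3P^2)^D\le P^{3D}\le P^{6n^2}$. □

We say that iteration $k$ is *balanced* if $\mathbb P_k(H^k\le\eta)>1/2$. This is a property of the swarm at iteration $k$. Balanced iterations play the role of the unsuccessful iterations of a direct search.

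**Lemma 7.2** *Under Assumptions 4.1 and 7.1, the balanced iterations almost surely have lower density at least $1/2$.*

**Proof.** By (13), the sequence

$$P^{-6n^2N}\exp\left\{\frac P2\Big(\sum_{k<N}\frac{H^k}{4\sigma^2}-J^N+J^0\Big)\right\}$$

is a nonnegative supermartingale, so it is almost surely bounded. Together with (12), this gives

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}H^k\le\frac{48\,\sigma^2n^2\log P}P\le\frac\eta4 .$$

Hence the iterations with $H^k>\eta$ have upper density at most $1/4$. By the strong law for bounded martingale differences,

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb P_k(H^k>\eta)\le\frac14 .$$

Each iteration that is not balanced contributes at least $1/2$ to the last sum. □

We record two consequences of $H^k\le\eta$. Since $t-\log(1+t)\ge t^2/4$ on $[0,1]$, we have

$$\|\mu\|\le\sqrt\eta,\qquad S\preceq(1+2\sqrt\eta)I, \tag{17}$$

and therefore

$$\frac1P\sum_j\|z_j\|^2=\|\mu\|^2+\sigma^{-2}\operatorname{tr}S\le\eta+2n\sigma^{-2}. \tag{18}$$

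In particular, all the $z_j$ then lie in $B(0,R)$, where $R=\sqrt{3nP}$.

The next lemma takes the place of the conditions on the directions in Proposition 5.1 of [7].

**Lemma 7.3** *Let Assumptions 4.1 and 7.1 hold, and let $A$ be the set $\mathcal L(F^k)$ in normalized coordinates. Suppose there is a point $a$ with $\|a\|\ge R$ such that the segment $[y,a]$ lies in $A$ for every $y\in A\cap B(0,R)$. Then iteration $k$ is not balanced.*

**Proof.** If $A\cap B(0,R)$ is a null set, then $\mathbb P_k(H^k\le\eta)=0$. Otherwise let $A'$ be the union of the segments in the statement. This compact set is star-shaped about $a$, is contained in $A$, and agrees with $A$ on $B(0,R)$. The event $\{H^k\le\eta\}$ forces all particles into $B(0,R)$, so its probability can only increase if we condition the Gaussian law on $A'$ instead of $A$. We may therefore let $z_1,\dots,z_P$ be independent copies of a vector $z\sim N(0,I)$ conditioned on $A'$.

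Let $L=\|a\|$ and $t=z^Ta/L$. Write $z=a+su$ with $s>0$ and $\|u\|=1$, so that $t\ge L-s$. Given $u$, the variable $s$ has density proportional to

$$s^{n-1}\exp\{-s^2/2-s\,a^Tu\}$$

on an interval starting at zero. Since $-a^Tu\le L$, the ratio of this density to $s^{n-1}e^{-(s-L)^2/2}$ is nonincreasing on $(0,\infty)$. Hence $t$ stochastically dominates a variable $\tau$ whose density, relative to the standard normal law, is

$$y\mapsto\kappa^{-1}(1-y/L)_+^{n-1}.$$

The normalizing constant satisfies $\kappa\ge1$ by Jensen's inequality. The relative density is thus at most $e^{-\epsilon y}$, where $\epsilon=(n-1)/L\le1$. Let $\zeta$ be standard normal, with distribution function $\Phi$. The total variation distance between $\tau$ and $\zeta$ is at most

$$\mathbb E(e^{-\epsilon\zeta}-1)_+=e^{\epsilon^2/2}\Phi(\epsilon)-\tfrac12\le\epsilon .$$

The last inequality holds because its left side is convex in $\epsilon$, vanishes at $0$, and is less than $1$ at $1$.

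Let $\bar y$ be the projection of $y$ onto $[-M,M]$, and set $\psi(y)=\bar y^2+2M\bar y$. The function $\psi$ is nondecreasing, takes values in $[-M^2,3M^2]$, and satisfies $\psi(y)\le y^2+2My$. Moreover,

$$\mathbb E\psi(\zeta)=1-\mathbb E(\zeta^2-M^2)_+\ge1-2e^{-M^2/2}=1-\beta/8 .$$

Using $L\ge\sqrt P$ and (11), we obtain

$$\mathbb E\psi(t)\ge\mathbb E\psi(\tau)\ge1-\beta/8-4M^2n/L\ge1-\beta/4 .$$

On the other hand, let $t_j=z_j^Ta/L$. If $H^k\le\eta$, then (17) gives

$$\frac1P\sum_j\psi(t_j)\le\sigma^{-2}(1+2\sqrt\eta)+\eta+2M\sqrt\eta\le1-\beta+4M\sqrt\eta=1-\frac{3\beta}4 .$$

The variance of $\psi(t)$ is at most $4M^4$. By Chebyshev's inequality and (11), the probability of $H^k\le\eta$ is at most $16M^4/(P\beta^2)<1/2$. □

Lemma 7.3 handles a swarm that shrinks to a point. A swarm may also flatten while keeping a large diameter, and then meet different descent cones in different places. The next lemma covers this case.

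**Lemma 7.4** *Let Assumptions 4.1 and 7.1 hold with $\sigma^2\ge512n$, and let $Q\subseteq\mathcal L_0\setminus\mathcal S$ be compact. There is $V_Q>0$ such that $\pi^k(Q)\le2/3$ at every balanced iteration with $V^k\le V_Q$.*

**Proof.** Let $\mathcal E$ be the ellipsoid given by $\|z\|\le1/4$. If $H^k\le\eta$, the right side of (18) is at most $1/128$, so at least $7P/8$ new particles lie in $\mathcal E$. If $\pi^k(\mathcal E)<3/4$, Chebyshev's inequality bounds the probability of this by $16/P<1/2$. Thus at a balanced iteration

$$\pi^k(\mathcal E)\ge3/4. \tag{19}$$

By (6) and compactness, there is $\rho\in(0,1)$ with the following property. For each subset of $Q$ of diameter at most $\rho$ there is a unit vector $d$ such that the conclusion of (6) holds for all its points $y$, all $u\in B(d,\rho)$ and all $t\in[0,\rho]$. Apply Lemma 4.1 to the restriction of $\pi^k$ to $Q\cap\mathcal E$, and let $d_l$ be the vector associated with $Q_l$.

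The truncated cone

$$\{tu:\ u\in B(d_l,\rho),\ 0\le t\le\rho'/2\}$$

has a positive volume that depends only on $n$ and $\rho$. The ellipsoid $\{w:\|(C^k)^{-1/2}w\|\le3/5\}$ has volume proportional to $V^k$. For $V_Q$ small enough, the cone is not contained in this ellipsoid. It then contains a vector $w_l$ with

$$\|(C^k)^{-1/2}w_l\|=3/5,\qquad\|w_l\|\le\rho' .$$

The sets $(Q_l\cap\mathcal E\cap\mathcal L(F^k))+w_l$ are pairwise disjoint and lie in $\mathcal L(F^k)$. Their points satisfy $0.35\le\|z\|\le0.85$, so they lie outside $\mathcal E$. The translation multiplies the Gaussian density by at least $e^{-0.85^2/2}>2/3$. Hence, by (19),

$$\frac9{10}\cdot\frac23\,\pi^k(Q\cap\mathcal E)\le1-\pi^k(\mathcal E)\le\frac14 .$$

It follows that $\pi^k(Q)\le\frac5{12}+\frac14=\frac23$. □

We can now prove the main result.

**Proposition 7.5** *Consider Algorithm SW-2 under Assumptions 4.1 and 7.1.*

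*(a) If $\sigma^2\ge512n$, then almost surely*

$$\liminf_{k\to\infty}\ \max_j\ \operatorname{dist}(p_j^k,\mathcal S)=0. \tag{20}$$

*In particular, every sequence $\{p_j^k\}$ has a stationary limit point, and $\lim_kF^k$ is the value of $f$ at a stationary point.*

*(b) For any $\sigma>1$, there is almost surely a set $\mathcal K$ of iterations, of lower density at least $1/2$, with the following property. If all the particles converge to a common point along a subsequence of $\mathcal K$, then that point is stationary. In particular, (20) holds almost surely on the event that the diameter of the swarm tends to zero, and convergence of the swarm to a nonstationary point has probability zero.*

**Proof.** For (a), note that $c^k$ and $C^k$ are bounded, because the particles lie in $\mathcal L_0$. If $V^k\ge V>0$, the trial density is therefore bounded below on $\mathcal L_0$, independently of $k$. Either $F^k<f^*+\delta$ already, or $U_\delta\subseteq\mathcal L(F^k)$. In both cases $\mathbb P_k(F^{k+1}<f^*+\delta)$ is bounded below by a positive constant independent of $k$. By Lévy's lemma, $F^k\to f^*$ almost surely on $\{\limsup V^k>0\}$. All limit points are then global minimizers, and (20) holds.

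On $\{V^k\to0\}$, fix a rational $\delta>0$ and let

$$Q=\{x\in\mathcal L_0:\operatorname{dist}(x,\mathcal S)\ge\delta\}.$$

By Lemmas 7.2 and 7.4, almost surely $\pi^k(Q)\le2/3$ for infinitely many $k$. At each such iteration, all the new particles fall outside $Q$ with conditional probability at least $3^{-P}$. By Lévy's lemma this happens infinitely often, which proves (20). The remaining statements follow from the compactness of $\mathcal S$ and the monotonicity of $F^k$.

For (b), let $\mathcal K$ be the set of balanced iterations, whose density is given by Lemma 7.2. Suppose the swarm converges to a nonstationary point $\bar x$ along a subsequence of $\mathcal K$. Take $d$ and $\epsilon$ from (6), and set $\hat x=\bar x+\epsilon d$. For $y\in\mathcal L(F^k)\cap B(\bar x,\epsilon^2)$ we have

$$\hat x=y+\epsilon u,\qquad u=d+(\bar x-y)/\epsilon\in B(d,\epsilon),$$

so (6) gives $[y,\hat x]\subseteq\mathcal L(F^k)$.

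Along the subsequence, $c^k\to\bar x$ and $C^k\to0$. Hence the ellipsoid $\|z\|\le R$ is eventually contained in $B(\bar x,\epsilon^2)$, which does not contain $\hat x$. By Lemma 7.3 these iterations are not balanced, a contradiction. □

**Remark 7.1** *At balanced iterations the size of the swarm bounds a stationarity measure, whatever its shape. Let $X=\mathbb R^n$, $\Delta=R\|C^k\|^{1/2}$ and $\delta\ge\Delta$. Let $\partial_\delta f(c^k)$ be the Goldstein subdifferential, that is, the convex hull of the sets $\partial f(y)$ with $y\in B(c^k,\delta)$. If $G$ bounds the norms of its elements, then*

$$\operatorname{dist}\big(0,\partial_\delta f(c^k)\big)\le G\Delta/\delta .$$

*Indeed, otherwise some unit vector $u$ satisfies $v^Tu<-G\Delta/\delta$ for all $v\in\partial_\delta f(c^k)$. Then $v^T(c^k+\delta u-y)<0$ for all such $v$ and all $y\in B(c^k,\Delta)$. By the mean value theorem for Lipschitz functions [8], $f$ decreases along $[y,c^k+\delta u]$, which contradicts Lemma 7.3.*

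Finally, the condition $\sigma>1$ cannot be relaxed. Premature convergence without variance enlargement is well known for Gaussian estimation of distribution algorithms [11, 13]. We give a short proof for Algorithm SW-2. It uses a consequence of the Brascamp-Lieb inequality [6]: the law $N(c,C)$, conditioned on a convex set of positive volume, has covariance at most $C$.

**Proposition 7.6** *Let $X=\mathbb R^n$, $f(x)=\|x\|^2$, $0<\sigma\le1$ and $P\ge n+1$. The particles of Algorithm SW-2 converge almost surely to a common point $x^\infty$, and*

$$\mathbb E\|x^\infty-c^0\|\le b\sqrt{\operatorname{tr}C^0},$$

*where $b$ depends only on $n$ and $P$. Hence a sufficiently small initial swarm centred at $c^0\neq0$ converges to a nonstationary point with probability arbitrarily close to one.*

**Proof.** The level sets are convex, so the inequality just quoted gives

$$\mathbb E_k\operatorname{tr}C^{k+1}\le(1-1/P)\operatorname{tr}C^k .$$

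In normalized coordinates the current particles have mean zero and covariance $\sigma^{-2}I\succeq I$. Their projections $t_h$ on any unit vector therefore satisfy

$$\sqrt P\le\sum_h|t_h|\le2P\max_ht_h .$$

So their convex hull, and with it the level set, contains $B(0,1/(2\sqrt P))$. It follows that $\ell^k\ge\ell_*$ for a constant $\ell_*=\ell_*(n,P)>0$. Thus $\mathbb E_k\|p_j^{k+1}-c^k\|^2\le\operatorname{tr}C^k/\ell_*$, and

$$\mathbb E\|p_j^{k+1}-c^k\|\le(1-1/P)^{k/2}\sqrt{\operatorname{tr}C^0/\ell_*}\,.$$

The same bound holds for $\mathbb E\|c^{k+1}-c^k\|$. Summing over $k$ proves the convergence and the estimate. The last statement follows from Markov's inequality. □

Proposition 7.6 also shows that the unbounded support of the trial law does not by itself explain Proposition 7.5.

## 8 Conclusions

A swarm can supply its own search directions. On the smooth problems of [7], a change of coefficients is enough to obtain a stationary limit point, with the usual personal bests and no additional evaluations (Proposition 6.2). With a large enough expansion factor and swarm, an affine invariant scheme obtains the same property for nonsmooth and constrained problems (Proposition 7.5). Neither result uses sufficient decrease, a mesh, or uniform linear independence. In both cases the reason is that, away from stationary points, a level set can be translated into itself along a descent direction, so selection cannot undo the expansion of the swarm.

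Several questions remain open. We do not know whether (20) holds for all $\sigma>1$ without the condition on the diameter. We also do not know whether Algorithm SW-1 always has a stationary limit point in the nonsmooth case, or whether every limit point of either algorithm is stationary. Finally, our constants are conservative, and wide coefficients can make successful trials rare. The results therefore establish convergence, and should not be read as recommended parameter values.
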